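# The Capacity of Network Beamforming with Second-Order Statistics and Relay Selection, to Within a Gap Independent of the Network Size

Claude

*Autonomous unpublished manuscript*

*Abstract*—When the relays of a two-hop network know only the means and covariances of the channels, the usual design selects K out of N amplify-and-forward relays so as to maximize an average signal-to-noise ratio (SNR) under individual power constraints. This paper determines what arbitrary coding can achieve in such a network. The two hops undergo independent Gaussian block fading with coherence time T, the correlation among the relays is arbitrary, and the destination knows the fading. The Shannon capacity is shown to be

$$\frac1{2T}\log(1+\Gamma_1)+\Big(1-\frac1{2T}\Big)\log(1+\Gamma_1+\Gamma_2)$$

up to an additive gap, where $\Gamma_1$ and $\Gamma_2$ are optimal values of the usual SNR problem for explicit signal matrices. The gap depends only on T, the largest first-hop fading variance and the total forwarded noise. For fixed T and bounded source power, total relay power and average gains, it is therefore uniform in N, K and the correlations. Quadratic relay maps attain this rate. Amplify-and-forward is within a constant of capacity in this regime if the first-hop Rician factors are bounded away from zero. Without that condition, both amplify-and-forward and SNR-based selection can lose all but a vanishing fraction of the capacity.

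*Index Terms*—Wireless relay network, distributed beamforming, multiple relay selection, second-order statistics, semidefinite relaxation, approximate capacity.

## I. INTRODUCTION

A group of single-antenna relays can act as an antenna array if their signals add coherently at the destination. With perfect channel state information (CSI), the best amplify-and-forward (AF) weights under individual power constraints are known explicitly [1]. Such CSI is expensive in a large network, and a widely studied alternative computes the weights from the second-order statistics of the channels [2], [3]. The design criterion is then the ratio of average signal power to average noise power, and the standard tool is semidefinite relaxation.

The cost of cooperation also limits the number of active relays. Hong *et al.* [4] analyzed semidefinite relaxations of the joint selection and beamforming problem. Blanco and Nájar [5], whose work is the starting point of this paper, proposed a relaxation based on the squared $l_1$-norm and found by simulation that it nearly matches exhaustive search. In these works the benchmark is the best linear beamformer. This leaves open how much information relays with statistical knowledge can carry, and whether the average SNR identifies the relays that carry it.

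Existing capacity results do not answer this question. AF and matched filtering give optimal scaling laws in several large networks whose relays know their channels [6], [7]. For static channels, Niesen and Diggavi [8] obtained a constant gap when the network is symmetric. For asymmetric static networks, the known additive gaps grow at least like $\log N$ [9], [10], also under relay selection [11]. Fading known only at the destination is treated in [12], again with a gap that grows with the network. Under a fixed total relay power the capacity itself is $O(\log N)$, so gaps of this size leave the array gain undetermined. Noncoherent results include the high-SNR behavior of two relays [13] and the capacity of a large array whose observations are processed jointly [14], [15].

This paper characterizes the capacity, with selection, under arbitrarily correlated Rician block fading known at the destination. The gap does not depend on the number of relays or on the correlations. To the best of our knowledge, no such characterization was available. Three relay operations turn out to suffice: forwarding the received block, forwarding its conjugate, and forwarding the block multiplied by the conjugate of its own first sample. Each operation leads to one instance of the optimization problem of [5]. The third is a form of transmitted-reference processing, and for $T=1$ it is energy detection, whose array gain at a central receiver is known [14].

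The main contribution is the converse, which covers relay maps of any length and complexity. It cannot come from the cut-set bound, which is shown to exceed the capacity by $\frac12\log N-O(1)$ in some of these networks. Instead, the destination is given side information from which it can simulate the observation of each relay separately. The simulation errors are then controlled by the semidefinite relaxation. Auxiliary observations and Gaussian semigroup estimates have been used before in relay converses, for instance in [16] and [17].

It should be stressed that the gap is uniform in the network size but not in the SNR. Section IV shows that the formula cannot hold with a gap independent of the SNR.

Section II presents the model and the main theorem. Section III gives the relaying method and the converse, Section IV derives consequences and examples, and Section V concludes. The longer proofs are in the appendices.

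*Notation:* The superscripts $*$ and $H$ denote conjugate and conjugate transpose, $\odot$ is the entrywise product, and $\mathrm{card}(\mathbf w)$ counts the nonzero entries of $\mathbf w$. Complex Gaussian vectors are circularly symmetric about their means. Logarithms are natural and $\mathsf h$ is differential entropy. The variance of a vector is the sum of the variances of its entries. The letter $c$ denotes a positive universal constant that may change from line to line.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

A source reaches a destination through $N$ potential relays. Every node has one antenna and there is no direct link. Transmission has two phases, each made of $n$ blocks of $T$ symbols. In block $t$ of the first phase, relay $i$ receives

$$\mathbf x_i[t]=h_i[t]\,\mathbf s[t]+\mathbf z_i[t]\in\mathbb C^T. \tag{1}$$

In block $t$ of the second phase it transmits $\mathbf y_i[t]$, and the destination receives

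$$\mathbf r[t]=\sum_i g_i[t]\,\mathbf y_i[t]+\mathbf z_0[t]. \tag{2}$$

All noise samples are independent $\mathcal{CN}(0,1)$. The vectors $\mathbf h[t]$ and $\mathbf g[t]$ are complex Gaussian, independent of each other and i.i.d. over $t$. Their means and covariance matrices are arbitrary, and the covariances may be singular. The source and the relays know only these statistics. The destination also knows the realizations.

Every node has unit average power. Other budgets and noise variances are absorbed into the gains, through $h_i\to\sqrt{P_s}h_i/\sigma_r$ and $g_i\to\sqrt{P_i}g_i/\sigma_d$ in the notation of [5]. Define

$$\mu_i=E h_i,\qquad \alpha_i=\mathrm{Var}\,h_i,\qquad a_i=|\mu_i|^2+\alpha_i,\qquad b_i=E|g_i|^2,$$

$$\lambda_i=\frac{|\mu_i|}{\sqrt{1+a_i}},\qquad p_i=\frac{a_i}{1+a_i},\qquad H_{ij}=E\,h_i^*h_j,\qquad G_{ij}=E\,g_i^*g_j .$$

### A. SNR maximization with individual power constraints

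Let $\mathbf B=\mathrm{diag}(b_1,\dots,b_N)$. For $\mathbf M\succeq0$, put

$$\Gamma(\mathbf M)=\max_{\mathbf w}\ \frac{\mathbf w^H\mathbf M\mathbf w}{\mathbf w^H\mathbf B\mathbf w+1}\quad\text{s.t.}\quad(1+a_i)|w_i|^2\le1\ \ \forall i,\qquad\mathrm{card}(\mathbf w)\le K. \tag{3}$$

Three signal matrices are needed:

$$\mathbf A=\mathbf G\odot\mathbf H,\qquad\mathbf A'=\mathbf G\odot\mathbf H^*,\qquad\tilde{\mathbf A}=\mathbf G\odot\mathbf q\mathbf q^H,\quad q_i=\frac{a_i}{\sqrt{1+a_i}}. \tag{4}$$

The value $\Gamma(\mathbf A)$ is the optimum of the selection problem in [5, eq. (17)], with at most $K$ active relays. The matrix $\mathbf A'$ describes relays that conjugate their input. The matrix $\tilde{\mathbf A}$ depends on the first hop only through its average powers. Set

$$\Gamma_1=\max\{\Gamma(\mathbf A),\Gamma(\mathbf A')\},\qquad\Gamma_2=\Gamma(\tilde{\mathbf A}).$$

The semidefinite relaxation of the numerator of (3) is written, for a nonnegative vector $\boldsymbol\theta$, as

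$$\|\boldsymbol\theta\|_{\mathbf M}^2=\max\Big\{\sum_{i,j}M_{ij}X_{ij}:\ \mathbf X\succeq0,\ X_{ii}\le\theta_i^2\Big\}. \tag{5}$$

Writing $\mathbf X$ as a Gram matrix shows that $\|\cdot\|_{\mathbf M}$ is monotone, homogeneous and subadditive. The complex $\pi/4$ theorem (see [18]) states that, for every $\mathbf M\succeq0$,

$$\max_{|w_i|\le\theta_i}\mathbf w^H\mathbf M\mathbf w\ \ge\ \frac\pi4\,\|\boldsymbol\theta\|_{\mathbf M}^2. \tag{6}$$

### B. Capacity with multiple relay selection

A code for a subset $S$ of relays consists of an encoder, a decoder and arbitrary measurable maps $\mathbf y_i=f_i(\mathbf x_i)$ from $\mathbb C^{nT}$ to $\mathbb C^{nT}$ for $i\in S$. The other relays are silent. The power constraints are $E\|\mathbf s\|^2\le nT$ and $E\|\mathbf y_i\|^2\le nT$. In particular, the relays may estimate their incoming channels, quantize or decode.

Let $C(S)$ be the capacity in nats per use of each hop, and let $C_K=\max_{|S|\le K}C(S)$. Define

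$$\Phi(x,y)=\frac1{2T}\log(1+x)+\Big(1-\frac1{2T}\Big)\log(1+x+y),$$

$$\nu=\max_{|S|\le K}\sum_{i\in S}\frac{b_i}{1+a_i},\qquad\alpha=\max_i\alpha_i,$$

$$\Delta=\Big(1-\frac1T\Big)\log(1+\alpha)+\frac1T\log\log(e+\alpha)+c\log(2T).$$

Thus $\nu$ is the largest noise power that $K$ AF relays can forward, relative to the noise of the destination.

*Theorem 1:* There is a universal constant $c$ such that, for all $N$, $K$, $T$ and all channel means and covariances,

$$\Phi(\Gamma_1,\Gamma_2)-c\ \le\ C_K\ \le\ \Phi(\Gamma_1,\Gamma_2)+\log(1+\nu)+\Delta. \tag{7}$$

The proof is given in Section III.

Suppose that the source power, the noise levels and the average gains are fixed, and that the relays share a fixed budget, for instance $P_i=P/N$ as in [5]. Then $\alpha$ and $\nu$ are bounded, and for each $T$ the theorem gives the capacity to within a constant. For $T=1$, the gap grows only doubly logarithmically when all the powers increase in proportion.

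The weights in $\Phi$ count dimensions. A block $\mathbf s$ has $2T$ real dimensions. Of these, $2T-1$ are visible in the covariance $\mathbf I+\alpha_i\mathbf s\mathbf s^H$ of each relay's input, whatever the phase of $h_i$. The remaining one is the common phase of the block, and only $\Gamma_1$ contributes to it.

## III. THE PROPOSED METHOD AND ITS OPTIMALITY

### A. The relay map

Let $\mathbf w$ and $\mathbf u$ satisfy

$$(1+a_i)|w_i|^2\le1,\qquad(1+a_i)|u_i|^2\le1,\qquad\mathbf w^H\mathbf B\mathbf w\le1,\qquad\mathbf u^H\mathbf B\mathbf u\le1. \tag{8}$$

The source uses symbols in the unit disc. In every block, relay $i$ sends

$$\mathbf y_i=\frac13\Big[w_i\mathbf x_i+\frac{u_i}{\sqrt{1+a_i}}\big(x_{i1}^*\mathbf x_i-\mathbf e_1\big)\Big], \tag{9}$$

where $x_{i1}$ is the first sample of the block and $\mathbf e_1$ is the first unit vector.

*Theorem 2:* Under (8), the maps (9) satisfy the power constraints and achieve the rate $\Phi(\mathbf w^H\mathbf A\mathbf w,\ \mathbf u^H\tilde{\mathbf A}\mathbf u)-c$.

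*Proof:* See Appendix A.

### B. Selection of the subset and of the weights

The following procedure proves the lower bound in (7).

**Algorithm 1**

STEP 1) If $\Gamma(\mathbf A')>\Gamma(\mathbf A)$, let every relay conjugate its input. This replaces $(\mathbf h,\mathbf s)$ by $(\mathbf h^*,\mathbf s^*)$, exchanges $\mathbf A$ and $\mathbf A'$, and preserves $\tilde{\mathbf A}$.

STEP 2) Let $\mathbf w$ and $\mathbf u$ solve (3) for $\mathbf A$ and $\tilde{\mathbf A}$, respectively.

STEP 3) If $K=1$, set $\mathbf u=\mathbf 0$. Otherwise, split the support of each vector into three parts of size at most $\lfloor K/2\rfloor$, and keep the part with the largest numerator.

STEP 4) Divide each vector by the square root of its denominator in (3), and use (9).

At most $K$ relays are active and (8) holds. For $K\ge2$, the triangle inequality shows that Step 3 keeps at least $1/9$ of each numerator, and it does not increase the denominators. For $K=1$, the inequality $\tilde A_{ii}\le A_{ii}$ gives $\Gamma_2\le\Gamma_1$. In both cases Theorem 2 yields the rate $\Phi(\Gamma_1,\Gamma_2)-\log9-c$.

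### C. The semidefinite relaxation as a converse

For a subset $S$ with $|S|\le K$, let $\theta_i=(1+a_i)^{-1/2}$ on $S$ and $\theta_i=0$ elsewhere. Put

$$V_1=\max\{\|\boldsymbol\theta\|_{\mathbf A}^2,\ \|\boldsymbol\theta\|_{\mathbf A'}^2\},\qquad V_2=\|\boldsymbol\theta\|_{\tilde{\mathbf A}}^2.$$

*Theorem 3:* $C(S)\le\Phi(\nu+V_1,V_2)+\Delta$.

*Proof:* See Appendix B.

The denominator in (3) never exceeds $1+\nu$. Hence (6) gives $V_j\le\frac4\pi(1+\nu)\Gamma_j$ for $j=1,2$, and

$$\Phi(\nu+V_1,V_2)\le\Phi(\Gamma_1,\Gamma_2)+\log(1+\nu)+\log(4/\pi).$$

This completes the proof of Theorem 1. For a given subset, three semidefinite programs therefore determine the capacity to within a gap of the same order.

## IV. CONSEQUENCES AND EXAMPLES

### A. When amplify-and-forward is sufficient

Let $R_{\rm AF}$ be the best rate of AF with fixed weights on at most $K$ relays. Theorem 2 with $\mathbf u=\mathbf 0$ bounds it from below. By Jensen's inequality, the weights $\mathbf w$ give at most $\log(1+\mathbf w^H\mathbf A\mathbf w)$. Therefore

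$$\log(1+\Gamma(\mathbf A))-c\le R_{\rm AF}\le\log(1+\Gamma(\mathbf A))+\log(1+\nu). \tag{10}$$

*Corollary 1:* If $|\mu_i|^2\ge\kappa a_i$ for all $i$ and some $\kappa\in(0,1]$, then, whatever the correlations,

$$C_K\le R_{\rm AF}+\log(1/\kappa)+\log(1+\nu)+\Delta+c.$$

*Proof:* Let $\mathbf w$ be feasible in (3) and let $\mathbf M$ be one of the matrices in (4). Then $\mathbf w^H\mathbf M\mathbf w=\sum G_{ij}X_{ij}$ for some $\mathbf X\succeq0$ with $X_{ii}\le a_i|w_i|^2$. By (6), there is a vector $\mathbf y$ with $|y_i|\le\sqrt{a_i}|w_i|$ and $\mathbf y^H\mathbf G\mathbf y\ge\frac\pi4\mathbf w^H\mathbf M\mathbf w$.

Put $\hat w_i=\sqrt\kappa\,y_i/\mu_i$, or zero if $a_i=0$. Then $|\hat w_i|\le|w_i|$ and $\hat{\mathbf w}^H\mathbf A\hat{\mathbf w}\ge\kappa\,\mathbf y^H\mathbf G\mathbf y$. Hence $\Gamma_1,\Gamma_2\le4\Gamma(\mathbf A)/(\pi\kappa)$, and the claim follows from (7) and (10). ∎

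Under this condition, the criterion of [2] and [5] is approximately optimal among all communication schemes.

### B. Independent channels

Suppose that all the links are independent, as in [5]. Let $\mathrm{top}_K$ denote the sum of the $K$ largest terms of a sequence, and put

$$F_1=\big(\mathrm{top}_K\{\lambda_i|Eg_i|\}\big)^2+\mathrm{top}_K\{p_ib_i\},\qquad F_2=\big(\mathrm{top}_K\{p_i|Eg_i|\}\big)^2.$$

*Corollary 2:* For independent links, $|C_K-\Phi(F_1,F_2)|\le2\log(1+\nu)+\Delta+c$.

*Proof:* On a subset $S$, the largest numerator in (3) for $\mathbf A$ or $\mathbf A'$ is

$$\Big(\sum_S\lambda_i|Eg_i|\Big)^2+\sum_S\big(p_ib_i-\lambda_i^2|Eg_i|^2\big).$$

For $\tilde{\mathbf A}$ it is $(\sum_Sp_i|Eg_i|)^2+\sum_Sp_i^2\,\mathrm{Var}\,g_i$. Thus $F_1/(2+2\nu)\le\Gamma_1\le F_1$ and $F_2/(1+\nu)\le\Gamma_2\le F_1+F_2$. Now apply (7). ∎

### C. Failure of the usual benchmarks

In the following examples $T$ is fixed.

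*Amplify-and-forward.* Take $K$ relays with independent $h_i\sim\mathcal{CN}(0,1)$ and static $g_i=K^{-1/2}$. Then $\nu=1/2$, $\Gamma_1=1/3$ and $\Gamma_2=K/6$. Hence

$$R_{\rm AF}\le\log2,\qquad C_K=\Big(1-\frac1{2T}\Big)\log K+O(1).$$

*Selection by average SNR.* Add to this network $K$ relays with independent $h_i\sim\mathcal{CN}(0,1)$ and $g_i\sim\mathcal{CN}(0,2/K)$. Now $\mathbf A=\mathbf B$, so the exact solution of the problem in [5] selects the new relays. They deliver an average power of at most 2 under any code, and their capacity is at most $\log3$. The discarded relays have capacity of order $\log K$.

*Omitting conjugation.* Index $K=N=4^d$ relays by the vectors $\boldsymbol\phi_i\in d^{-1/2}\{\pm1,\pm\mathrm j\}^d$. Take zero means, $H_{ij}=\boldsymbol\phi_i^H\boldsymbol\phi_j$ and $\mathbf G=\mathbf H/N$. The distinct quadratic monomials in the entries of $\boldsymbol\phi_i$ are orthogonal, so the eigenvalues of $\mathbf A$ are at most $2/d^2$ and $\Gamma(\mathbf A)\le N/d^2$. Equal weights give $\Gamma(\mathbf A')\ge N/(3d)$. Thus $\mathbf A'$ cannot be dropped from Theorem 1.

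*The cut-set bound.* Let $K=N$ and $g_i=N^{-1/2}$, and let the $h_i$ be independent $\mathcal{CN}(0,a)$ with $a=N^{-1/2}$. Then $\nu,\Gamma_1,\Gamma_2\le1$, so the capacity is bounded.

In the cut-set bound, choose a standard Gaussian source input and, independently of it, relay inputs $(\sqrt a\,\omega_0+\omega_i)/\sqrt{1+a}$ with i.i.d. $\omega_i\sim\mathcal{CN}(0,1)$. A cut with $m$ relays on the destination side has value at least

$$E\log\Big(1+\sum_{i\le m}|h_i|^2\Big)+\log\Big(1+\frac{(N-m)^2a}{2N(1+ma)}\Big).$$

By (11) below, this is at least $\log\big(1+ma+(N-m)^2a/(2N)\big)-c$. It is therefore at least $\frac12\log N-c$ for every $m$.

### D. Dependence of the gap on the SNR

The term $\log(1+\nu)$ is necessary, by an example of the type used in [9]. Take two static relays with $(a_1,b_1)=(P,P^2)$ and $(a_2,b_2)=(P^2,P)$, where $P\ge1$. Superposition coding carries $\log P-c$ through each of them. However, $\Gamma_2\le\Gamma_1\le4P$ and $\nu\le P+1$. Hence $C_2-\Phi(\Gamma_1,\Gamma_2)\ge\log(1+\nu)-c$.

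For fixed $T$, the dependence on $\alpha$ also has the right order. Let $C_0$ be the noncoherent capacity of one Rayleigh link of SNR $\alpha$. As $\alpha\to\infty$, it equals $(1-1/T)\log\alpha+O(1)$ for $T\ge2$ [19] and $\log\log\alpha+O(1)$ for $T=1$ [20]. Take $K=N=\lceil e^{C_0}\rceil$ independent links of this kind and $g_i=N^{-1/2}$. Decode-and-forward achieves $C_0$, whereas $\Gamma_1\le1$ and $\Gamma_2\le N$. Thus $C_N-\Phi(\Gamma_1,\Gamma_2)\ge C_0/(2T)-c$.

## V. CONCLUSIONS

For two-hop Gaussian block-fading networks with statistical knowledge at the relays and full CSI at the destination, three instances of the standard relay selection problem determine the capacity. The gap depends only on $T$, $\alpha$ and $\nu$. Within that gap, no relay operation improves on a quadratic map applied block by block. The constant $c$ has not been evaluated. A characterization with a gap that is also uniform in the SNR remains open.

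## APPENDIX A
## PROOF OF THEOREM 2

We use the Carbery–Wright inequality [21, Thm. 8]. If $P$ is a real polynomial of degree at most $d$ in a log-concave random vector of any dimension, and $EP^2>0$, then $\Pr\{|P|\le\varepsilon(EP^2)^{1/2}\}\le cd\,\varepsilon^{1/d}$. Integration gives, for $d\le8$,

$$E\log|P|\ \ge\ \tfrac12\log EP^2-c\ \ge\ \log E|P|-c. \tag{11}$$

*Power.* Given a block $\mathbf s$ with entries in the unit disc, each $x_{im}$ is Gaussian with second moment in $[1,1+a_i]$. Its fourth moment is at most $2(1+a_i)^2$. By the Cauchy–Schwarz inequality, each entry of $x_{i1}^*\mathbf x_i$ has second moment at most $2(1+a_i)^2$. Subtracting $\mathbf e_1$ does not increase it. Each entry of $\mathbf y_i$ thus has power at most $(1+\sqrt2)^2/9<1$.

The resulting channel is memoryless over blocks, so $I(\mathbf s;\mathbf r|\mathbf h,\mathbf g)/T$ is achievable. Let $s_1,\dots,s_T$ be independent and uniform on the unit disc. Put

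$$\gamma_1=\mathbf w^H\mathbf A\mathbf w,\qquad\gamma_2=\mathbf u^H\tilde{\mathbf A}\mathbf u,\qquad u_i'=u_i/\sqrt{1+a_i}.$$

*Noise entropy.* Substitution gives $3\mathbf r=L\mathbf s+Qs_1^*\mathbf s+\mathbf d$, where

$$L=\sum_ig_iw_ih_i,\qquad Q=\sum_ig_iu_i'|h_i|^2,$$

$$\mathbf d=3\mathbf z_0+\sum_ig_i\Big[w_i\mathbf z_i+u_i'\big(h_iz_{i1}^*\mathbf s+h_i^*s_1^*\mathbf z_i+z_{i1}^*\mathbf z_i-\mathbf e_1\big)\Big].$$

We have $E|L|^2=\gamma_1$. Averaging over $\mathbf h$ first gives $E|Q|^2\ge\gamma_2$.

The summands of $\mathbf d$ are centered and independent given $(\mathbf s,\mathbf h,\mathbf g)$. Each entry of the $i$th bracket has root mean square at most $|w_i|+|u_i'|(2\sqrt{a_i}+1)\le|w_i|+\sqrt5|u_i|$. By (8), $E|d_m|^2\le9+(1+\sqrt5)^2<20$. Therefore

$$\mathsf h(3\mathbf r|\mathbf s,\mathbf h,\mathbf g)\le T\log(20\pi e). \tag{12}$$

*Output entropy.* Introduce independent $\zeta\sim\mathcal{CN}(0,1)$ and $\mathbf z'\sim\mathcal{CN}(\mathbf 0,\mathbf I)$, and let $\mathbf r'=3\mathbf r+\zeta\mathbf s+\mathbf z'$. Expanding the joint entropy of $(3\mathbf r,\mathbf r')$ in two ways gives

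$$\mathsf h(\mathbf r'|\mathbf h,\mathbf g)+\mathsf h(3\mathbf r|\mathbf r',\mathbf h,\mathbf g)\le\mathsf h(3\mathbf r|\mathbf h,\mathbf g)+T\log(1.5\pi e).$$

The second term on the left is at least $\mathsf h(3\mathbf z_0|3\mathbf z_0+\mathbf z')=T\log(0.9\pi e)$. Hence

$$\mathsf h(3\mathbf r|\mathbf h,\mathbf g)\ge\mathsf h(\mathbf r'|\Omega)-T\log2, \tag{13}$$

where $\Omega$ collects the channels, $\zeta$ and all the noises.

Given $\Omega$, the vector $\mathbf r'$ is a triangular function of $\mathbf s$:

$$r_1'=L_1s_1+L_2s_1^*+Q|s_1|^2+\text{const},$$

$$r_m'=(L_1+Qs_1^*)s_m+(\text{a function of }s_1),\qquad m\ge2.$$

Here $L_1=L+\zeta+\sum g_iu_i'h_iz_{i1}^*$ and $L_2=\sum g_iu_i'h_i^*z_{i1}$. The real Jacobian determinant is $J\,|L_1+Qs_1^*|^{2(T-1)}$, where

$$J=|L_1|^2-|L_2|^2+2\,\mathrm{Re}\big[(L_1Q^*-L_2^*Q)s_1\big].$$

Direct computation gives

$$EJ=1+\gamma_1,\qquad E|L_1+Qs_1^*|^2\ge1+\gamma_1+\gamma_2/2. \tag{14}$$

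In particular, the Jacobian is a nonzero polynomial and is almost surely nonzero.

A component of $r_1'$ orthogonal to $Q$ is affine in $s_1$, so it confines $s_1$ to a line. The other component has degree at most two on that line. Thus the map is at most two-to-one where its Jacobian is nonzero. The change-of-variables formula yields

$$\mathsf h(\mathbf r'|\Omega)\ge T\log\pi-\log2+E\log|J|+(T-1)E\log|L_1+Qs_1^*|^2. \tag{15}$$

Averaging first over $s_1$ and then over the relay noises gives

$$EJ^2\ge E|L_1Q^*-L_2^*Q|^2\ge E|(L+\zeta)Q|^2.$$

By Jensen's inequality and (11), the last quantity is at least

$$\exp\big(E\log|L+\zeta|^2+E\log|Q|^2\big)\ge(1+\gamma_1)\gamma_2/c.$$

Together with $EJ^2\ge(EJ)^2$, this shows that $EJ^2\ge(1+\gamma_1)(1+\gamma_1+\gamma_2)/c$.

Both polynomials in (15) have degree at most 8 in the log-concave vector $(\Omega,s_1)$. Applying (11) to them and using (12)–(14), we obtain

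$$I(\mathbf s;\mathbf r|\mathbf h,\mathbf g)\ge\tfrac12\log(1+\gamma_1)+\big(T-\tfrac12\big)\log(1+\gamma_1+\gamma_2)-cT.\qquad∎$$

## APPENDIX B
## PROOF OF THEOREM 3

Fix a code, delete the relays outside $S$, and put $\ell=nT$. Write $h_i=\mu_i+\sqrt{\alpha_i}\,\eta_i$ with $\eta_i\sim\mathcal{CN}(0,1)$, using an independent dummy variable when $\alpha_i=0$. Let $\rho_{ij}=E\eta_i^*\eta_j$ and $\boldsymbol\eta_i=(\eta_i[1],\dots,\eta_i[n])$. Put $\sigma_i=\sqrt{\alpha_i/(1+a_i)}$, so that $p_i=\lambda_i^2+\sigma_i^2$.

The identity $H_{ij}=\mu_i^*\mu_j+\sqrt{\alpha_i\alpha_j}\,\rho_{ij}$ splits each of $\mathbf A$ and $\mathbf A'$ into two positive semidefinite parts. Diagonal scalings can be absorbed into $\mathbf X$ in (5). It follows that

$$\|\boldsymbol\lambda\|_{\mathbf G}^2,\ \ \|\boldsymbol\sigma\|_{\mathbf G\odot\boldsymbol\rho}^2,\ \ \|\boldsymbol\sigma\|_{\mathbf G\odot\boldsymbol\rho^*}^2\ \le V_1,\qquad\|\mathbf p\|_{\mathbf G}^2=V_2. \tag{16}$$

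A diagonal $\mathbf X$ gives $\sum p_ib_i\le V_1$, and hence $\sum b_i\le\nu+V_1$.

The first lemma limits the coherent gain of any signal that averages to zero over the fading.

*Lemma 1:* Let $\omega$ be independent of $(\boldsymbol\eta_i)_i$. Let $\mathbf d_i$ be vector-valued functions of $(\boldsymbol\eta_i,\omega)$ with $E[\mathbf d_i|\omega]=\mathbf 0$ and $E\|\mathbf d_i\|^2\le p_i$. Then $\sum_{i,j}G_{ij}E\,\mathbf d_i^H\mathbf d_j\le8V_1$.

*Proof:* Expand $\mathbf d_i$ in the orthonormal basis of complex Hermite polynomials of $\boldsymbol\eta_i$ [22], with coefficients depending on $\omega$. The generating function $\exp(x\eta+y\eta^*-xy)$ shows that a basis element $P$ of bidegree $(d,d')$ satisfies

$$E[P(\boldsymbol\eta_j)|\boldsymbol\eta_i]=\rho_{ij}^{\,d}(\rho_{ij}^*)^{d'}P(\boldsymbol\eta_i).$$

Consequently

$$E\,\mathbf d_i^H\mathbf d_j=\sum_{(d,d')\ne(0,0)}\rho_{ij}^{\,d}(\rho_{ij}^*)^{d'}X^{(d,d')}_{ij},$$

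where the $\mathbf X^{(d,d')}$ are Gram matrices whose $i$th diagonal entries sum to at most $p_i$.

Factor $\rho_{ij}$ out of the terms with $d\ge1$, and $\rho_{ij}^*$ out of the others. By the Schur product theorem, the sum becomes $\rho_{ij}X_{ij}+\rho_{ij}^*X_{ij}'$, with $\mathbf X,\mathbf X'\succeq0$ and $X_{ii},X_{ii}'\le p_i\le(\lambda_i+\sigma_i)^2$. The quantity to be bounded is thus at most

$$\|\boldsymbol\lambda+\boldsymbol\sigma\|_{\mathbf G\odot\boldsymbol\rho}^2+\|\boldsymbol\lambda+\boldsymbol\sigma\|_{\mathbf G\odot\boldsymbol\rho^*}^2.$$

The Schur product theorem also gives $\|\boldsymbol\lambda\|_{\mathbf G\odot\boldsymbol\rho}\le\|\boldsymbol\lambda\|_{\mathbf G}$, and likewise for $\boldsymbol\rho^*$. By subadditivity and (16), each term is at most $4V_1$. ∎

*The side information.* Fix an integer $k\ge1$ and let $\varepsilon=1/(2+2\alpha)$. For a source block $\mathbf s\in\mathbb C^T$, define

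$$\tau=1+\lceil\|\mathbf s\|^2\rceil,\qquad\mathbf R=\varepsilon\mathbf I+\mathbf s\mathbf s^H.$$

The side information for that block consists of $\tau$ and three items, drawn independently given $\mathbf s$:

1. A variable $\xi$ with the $\mathcal{CN}(0,1)$ law conditioned on $|\xi|^2>\tau$, and an observation $\mathbf o\sim\mathcal{CN}(\mathbf s,\mathbf I/\delta)$, where $\delta=1+|\xi|^2$.
2. An observation $\mathbf o'\sim\mathcal{CN}(\mathbf s,\mathbf R)$.
3. Independent samples $\mathbf v_1,\dots,\mathbf v_{k\tau^2}\sim\mathcal{CN}(\mathbf 0,\mathbf R)$.

Given the codeword, these draws are independent across blocks and independent of all channels and noises. Let $U$ denote the whole collection. From now on, $\mathbf s$ is the whole codeword unless a single block is specified. Put

$$\mathbf m_i=E[\mathbf y_i|\mathbf s],\qquad\mathbf F_i=E[\mathbf y_i|\mathbf s,\boldsymbol\eta_i].$$

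*Lemma 2:* $I(\mathbf s;U)\le\ell\big[(1-\frac1{2T})\log k+\Delta\big]$.

*Proof:* See Appendix C.

*Lemma 3:* There are functions $\hat{\mathbf m}_i(U)$ with $E\|\mathbf m_i-\hat{\mathbf m}_i\|^2\le\ell\,(6\lambda_i^2+9p_i^2/k)$.

*Proof:* See Appendix D.

*Lemma 4:* There are functions $\hat{\mathbf F}_i(U,\boldsymbol\eta_i)$ with $E\|\mathbf F_i-\hat{\mathbf F}_i\|^2\le14\,\ell\,p_i$.

*Proof:* See Appendix E.

Define the predictor $\hat{\mathbf y}_i=\hat{\mathbf F}_i-E[\hat{\mathbf F}_i|U]+\hat{\mathbf m}_i$, a function of $(U,\boldsymbol\eta_i)$. Since $\boldsymbol\eta_i$ is independent of $(\mathbf s,U)$, the error $\mathbf y_i-\hat{\mathbf y}_i$ is the sum of

$$\mathbf d_i^{(1)}=\mathbf y_i-\mathbf F_i,\qquad\mathbf d_i^{(2)}=\mathbf F_i-\hat{\mathbf F}_i-E[\mathbf F_i-\hat{\mathbf F}_i|\mathbf s,U],\qquad\mathbf d_i^{(3)}=\mathbf m_i-\hat{\mathbf m}_i.$$

These errors are independent of the second hop. A family $(\mathbf d_i)$ therefore reaches the destination with energy $\sum G_{ij}E\,\mathbf d_i^H\mathbf d_j$. The three energies are bounded as follows.

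1. The $\mathbf d_i^{(1)}$ are centered and independent given the codeword and the fading. Their energy is at most $\ell\sum b_i\le\ell(\nu+V_1)$.
2. By Lemma 4 and Lemma 1 with $\omega=(\mathbf s,U)$, the energy of the $\mathbf d_i^{(2)}$ is at most $112\,\ell V_1$.
3. By Lemma 3, (5) and (16), the energy of the $\mathbf d_i^{(3)}$ is at most $\ell\big(\sqrt{6V_1}+3\sqrt{V_2/k}\big)^2$.

Subtract the predicted signal from $\mathbf r$ and apply the Gaussian maximum-entropy bound. Since the entropy of $\mathbf r$ given $(\mathbf s,U,\boldsymbol\eta,\mathbf g)$ is at least that of $\mathbf z_0$,

$$I(\mathbf s;\mathbf r|U,\boldsymbol\eta,\mathbf g)\le\ell\log\big(1+c(\nu+V_1+V_2/k)\big).$$

Moreover, $I(\mathbf s;\mathbf r|\boldsymbol\eta,\mathbf g)\le I(\mathbf s;U)+I(\mathbf s;\mathbf r|U,\boldsymbol\eta,\mathbf g)$. Fano's inequality and Lemma 2 now give

$$C(S)\le\Big(1-\frac1{2T}\Big)\log k+\log\big(1+\nu+V_1+V_2/k\big)+\Delta+c.$$

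Choose $k=\lceil(1+\nu+V_1+V_2)/(1+\nu+V_1)\rceil$ and absorb the constants into $\Delta$. ∎

## APPENDIX C
## PROOF OF LEMMA 2

The channel from $\mathbf s$ to $U$ is memoryless, so it suffices to bound the information in each block. We use the covering method of [23]. In this appendix $\mathbf s$ and $U$ refer to one block, and $k'=k\tau^2$.

Given $\tau$, the number $\beta=\varepsilon+\|\mathbf s\|^2$ lies in $[\varepsilon,\tau]$. Round it up to $\hat\beta$ on a geometric grid, so that $0\le\log(\hat\beta/\beta)\le1/\sqrt{k'}$. At most $1+\sqrt{k'}\log(\tau/\varepsilon)$ grid points are needed.

The sine of the angle is a metric on the complex lines of $\mathbb C^T$, and a ball of radius $x\le1$ has uniform measure $x^{2(T-1)}$. By a packing argument, there is a set of at most $(4\tau k'/\varepsilon)^{T-1}$ lines that always contains one whose angle $\varphi$ with $\mathbf s$ satisfies $\sin^2\varphi\le\varepsilon/(\tau k')$. Let $\mathbf P$ project onto that line, chosen arbitrarily if $\mathbf s=\mathbf 0$, and put $\hat{\mathbf R}=\varepsilon(\mathbf I-\mathbf P)+\hat\beta\mathbf P$. The number $\mathcal N(\tau)$ of possible matrices $\hat{\mathbf R}$ satisfies

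$$\log\mathcal N(\tau)\le\big(T-\tfrac12\big)\log k+(T-1)\log(1+\alpha)+\log\log(e+\alpha)+cT\log(2\tau). \tag{17}$$

Since $\hat{\mathbf R}^{-1}=(\mathbf I-\mathbf P)/\varepsilon+\mathbf P/\hat\beta$, we have $\mathbf s^H\hat{\mathbf R}^{-1}\mathbf s\le2$ and

$$D\big(\mathcal{CN}(\mathbf 0,\mathbf R)\,\|\,\mathcal{CN}(\mathbf 0,\hat{\mathbf R})\big)\le\frac{\|\mathbf s\|^2\sin^2\varphi}{\varepsilon}+\frac\beta{\hat\beta}-1-\log\frac\beta{\hat\beta}\le\frac2{k'}.$$

The pair $(\tau,\hat{\mathbf R})$ is a function of $\mathbf s$. As $\sum_{\tau\ge1}1/(\tau(\tau+1))=1$, its entropy is at most $E\log[\tau(\tau+1)\mathcal N(\tau)]$.

Given this pair, the information in $U$ is at most the mean divergence from any reference law that depends only on the pair. Choose the reference in which $\xi$ has its true law, $\mathbf o\sim\mathcal{CN}(\mathbf 0,(\tau+1/\delta)\mathbf I)$, and $\mathbf o'$ and the $\mathbf v_l$ are independent $\mathcal{CN}(\mathbf 0,\hat{\mathbf R})$.

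The observation $\mathbf o$ contributes at most $T\log(1+\delta\tau)$. Since $E[\delta|\tau]=\tau+2$, its conditional mean is at most $2T\log(1+\tau)$. The other items contribute at most $2+2(k'+1)/k'\le6$. Hence

$$I(\mathbf s;U)\le E\log\mathcal N(\tau)+cT\,E\log(2\tau).$$

Sum over the blocks and use (17). The power constraint gives $\frac1n\sum_tE\tau[t]\le T+2$, and Jensen's inequality completes the proof. ∎

## APPENDIX D
## PROOF OF LEMMA 3

Two standard facts are needed. They extend to vector-valued functions entry by entry.

*(a) Gaussian contraction.* Let $\mathbf x=\mathbf x_0+\mathbf v+\mathbf z$, where $\mathbf x_0$ is constant and $\mathbf v,\mathbf z$ are independent centered Gaussian vectors with $\mathrm{Cov}\,\mathbf v\preceq\kappa\,\mathrm{Cov}\,\mathbf x$. If $\psi(\mathbf v)=E[f(\mathbf x)|\mathbf v]$, then

$$\mathrm{Var}\,\psi(\mathbf v)\le\kappa\,\mathrm{Var}f(\mathbf x),\qquad\mathrm{Var}\,\frac{\psi(\mathbf v)+\psi(-\mathbf v)}2\le\kappa^2\,\mathrm{Var}f(\mathbf x).$$

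Indeed, one may assume $\kappa\le1$. In canonical coordinates, conditioning multiplies a Hermite coefficient of degree $d$ by at most $\kappa^{d/2}$. Symmetrization removes the degree $d=1$.

*(b) Tensorization* [24]. Let the pairs $(X_t,W_t)$ be independent. If $\mathrm{Var}\,E[f(X_t)|W_t]\le\kappa\,\mathrm{Var}f(X_t)$ for every $t$ and $f$, then the same inequality holds for the two whole sequences.

If $a_i>1/2$ and $|\mu_i|^2>\alpha_i$, then $6\lambda_i^2>1$ and $\hat{\mathbf m}_i=\mathbf 0$ suffices.

For the other relays, we simulate an input from $U$. Independently in each block, choose a uniform sign, a uniform index $l\le k\tau^2$ and a fresh $\mathbf z'\sim\mathcal{CN}(\mathbf 0,\mathbf I)$. Set

$$\mathbf x_i'=\begin{cases}\mu_i\mathbf o\pm\sqrt{\alpha_i}\,\mathbf v_l+\sqrt{1-|\mu_i|^2/\delta-\alpha_i\varepsilon}\;\mathbf z', & a_i\le1/2,\\[4pt] \mu_i\mathbf o'\pm\sqrt{\alpha_i-|\mu_i|^2}\,\mathbf v_l+\sqrt{1-\alpha_i\varepsilon}\;\mathbf z', & a_i>1/2,\ \alpha_i\ge|\mu_i|^2.\end{cases}$$

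In both cases the last term has covariance at least $\mathbf I/2$. Define $\hat{\mathbf m}_i=E[f_i(\mathbf x_i')|U]$.

Condition throughout on the codeword and on all the $\xi[t]$. The blocks of $\mathbf x_i'$ are then independent, with laws

$$\mathcal{CN}\big(\mu_i\mathbf s[t],\ \mathbf I+\alpha_i\mathbf s[t]\mathbf s[t]^H\big).$$

This is exactly the law of $\mathbf x_i$ given $\mathbf s$. Hence $\hat{\mathbf m}_i$ has mean $\mathbf m_i$, and $f_i(\mathbf x_i')$ has second moment $\mathcal E=E[\|\mathbf y_i\|^2|\mathbf s]$.

Let $O$ be the sequence of the $\mathbf o[t]$ in the first case and of the $\mathbf o'[t]$ in the second. Then

$$\mathrm{Var}\,\hat{\mathbf m}_i=\mathrm{Var}\,E[f_i(\mathbf x_i')|O]+E\,\mathrm{Var}(\hat{\mathbf m}_i|O). \tag{18}$$

For the first term, apply (a) with $\kappa=|\mu_i|^2$ in the first case and $\kappa=|\mu_i|^2/\alpha_i$ in the second. Both values are at most $6\lambda_i^2$, so this term is at most $6\lambda_i^2\mathcal E$.

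For the second term, condition also on $O$ and consider a function of a single block $\mathbf x_i'[t]$. Its expectation given the samples $\mathbf v_l[t]$ is the average of $k\tau[t]^2$ independent symmetrized terms. By (a), its variance is reduced by the factor $\kappa_t^2/(k\tau[t]^2)$. Here one may take $\kappa_t=2\alpha_i\tau[t]$ in the first case, because $\mathbf R\preceq\tau\mathbf I$, and $\kappa_t=1$ in the second.

The factor is thus at most $4\alpha_i^2/k$ when $a_i\le1/2$, and at most $1/k$ when $a_i>1/2$. In either case it is at most $9p_i^2/k$, for every $t$. By (b), the second term of (18) is at most $9p_i^2\mathcal E/k$. Finally, $E\mathcal E\le\ell$. ∎

## APPENDIX E
## PROOF OF LEMMA 4

If $a_i>1/2$, then $3p_i>1$ and $\hat{\mathbf F}_i=\mathbf 0$ suffices. Assume that $a_i\le1/2$. Fix the codeword, write $\mathbf F(\boldsymbol\eta)$ for $\mathbf F_i$ as a function of $\boldsymbol\eta=\boldsymbol\eta_i$, and again put $\mathcal E=E[\|\mathbf y_i\|^2|\mathbf s]$.

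An observation of finite precision cannot simulate arbitrarily large fading values. We therefore replace the large values by $\xi$, which preserves their law. In each block, let

$$\eta'=\begin{cases}\eta,&|\eta|^2\le\tau,\\ \xi,&|\eta|^2>\tau,\end{cases}\qquad h'=\mu_i+\sqrt{\alpha_i}\,\eta'.$$

The $\eta'[t]$ are i.i.d. $\mathcal{CN}(0,1)$. Since $|\eta'|\le|\xi|$, the Cauchy–Schwarz inequality gives $|h'|^2\le a_i\delta$. With fresh noise $\mathbf z'$, define

$$\mathbf x''=h'\mathbf o+\sqrt{1-|h'|^2/\delta}\;\mathbf z'$$

in each block, and let $\hat{\mathbf F}_i=E[f_i(\mathbf x'')|U,\boldsymbol\eta]$.

Given $\boldsymbol\eta$ and the $\xi[t]$, the blocks of $\mathbf x''$ are independent $\mathcal{CN}(h'[t]\mathbf s[t],\mathbf I)$. Thus $\hat{\mathbf F}_i$ has conditional mean $\mathbf F(\boldsymbol\eta')$. Without this conditioning, $\mathbf x''$ has the law of $\mathbf x_i$. Fact (a) with $\kappa=a_i$ gives

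$$E\|\hat{\mathbf F}_i-\mathbf F(\boldsymbol\eta')\|^2\le a_i\mathcal E. \tag{19}$$

It remains to compare $\mathbf F(\boldsymbol\eta')$ with $\mathbf F(\boldsymbol\eta)$. Let $\Pi_t$ average a function over coordinate $t$ within the region $|\eta[t]|^2>\tau[t]$, and leave it unchanged outside that region. These are commuting orthogonal projections in $L^2$. Their product $\Pi$ satisfies $E[\mathbf F(\boldsymbol\eta')|\boldsymbol\eta]=\Pi\mathbf F$. Hence

$$E\|\mathbf F(\boldsymbol\eta)-\mathbf F(\boldsymbol\eta')\|^2=2E\|(1-\Pi)\mathbf F\|^2\le2\sum_tE\|(1-\Pi_t)\mathbf F\|^2. \tag{20}$$

Let $\mathbf F^{(t)}$ be $\mathbf F$ minus its full average over coordinate $t$. The projection $1-\Pi_t$ annihilates that average. It also annihilates every function supported on $|\eta[t]|^2\le\tau[t]$. Therefore

$$E\|(1-\Pi_t)\mathbf F\|^2\le\frac1{\tau[t]}\,E\big[|\eta[t]|^2\,\|\mathbf F^{(t)}\|^2\big].$$

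Write $\eta[t]=(\chi_1+\mathrm j\chi_2)/\sqrt2$ with standard real Gaussians $\chi_1,\chi_2$, and let $\nabla_t$ be the gradient in these two variables. For a real function $\phi$, Gaussian integration by parts gives $E\chi^2\phi^2=E\phi^2+2E\chi\phi\phi'$. It follows that $E\chi^2\phi^2\le2E\phi^2+4E\phi'^2$. Combining this with the Gaussian Poincaré inequality $E\|\mathbf F^{(t)}\|^2\le E\|\nabla_t\mathbf F\|^2$, we get

$$E\|(1-\Pi_t)\mathbf F\|^2\le\frac4{\tau[t]}\,E\|\nabla_t\mathbf F\|^2. \tag{21}$$

Now differentiate the Gaussian density in the definition of $\mathbf F$. The two components of $\nabla_t\mathbf F$ are the expectations, given $\boldsymbol\eta$, of $\mathbf y_i$ multiplied by

$$\sqrt{2\alpha_i}\,\mathrm{Re}\big(\mathbf s[t]^H\mathbf z_i[t]\big)\qquad\text{and}\qquad\sqrt{2\alpha_i}\,\mathrm{Im}\big(\mathbf s[t]^H\mathbf z_i[t]\big).$$

These $2n$ variables are orthogonal, with variances $\alpha_i\|\mathbf s[t]\|^2\le\alpha_i\tau[t]$. Bessel's inequality yields

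$$\sum_t\frac{E\|\nabla_t\mathbf F\|^2}{\tau[t]}\le\alpha_i\mathcal E.$$

By (21), the quantity in (20) is then at most $8\alpha_i\mathcal E$.

The errors in (19) and (20) are orthogonal, because the first is centered given $\boldsymbol\eta$ and the $\xi[t]$. Averaging over the codeword gives $E\|\mathbf F_i-\hat{\mathbf F}_i\|^2\le9a_i\ell\le14p_i\ell$. ∎
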